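# Six Firms or Three Scenarios: Equilibrium Uniqueness in Linear Peak-Load Pricing without Inactive Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric firms choose capacities and then compete à la Cournot in several demand scenarios. Murphy and Smeers showed that a duopoly of this kind has at most one pure equilibrium. For $N$ firms and $T$ scenarios, Grimm, Nowak, Schewe, Schmidt, Schwartz, and Zöttl proved the upper bound $(N+1)(T+1)^N$. We determine exactly when this bound can be replaced by one, assuming linear demand with a common slope, constant unit costs, and prices that always exceed all production costs. Every such game has at most one pure Nash equilibrium if and only if $N\le 6$ or $T\le 3$. For local Nash equilibria, the condition is $N\le 4$ or $T\le 3$. We give an explicit instance with seven firms, four scenarios, and two equilibria. We also show that, for fixed $N\ge7$, there can be $\Omega(T^{\lfloor (N-1)/6\rfloor})$ equilibria. Hence the exponent in the general upper bound must grow linearly in $N$.

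## 1. Introduction

In this paper we study how many equilibria a two-level peak-load-pricing game can have. Firms with different costs first build capacity and afterward play one capacity-constrained Cournot game per demand scenario. We use the model of Grimm et al. [2] with constant unit costs of capacity, together with their assumption that no firm is ever priced out of the market. We prove that up to six firms have at most one pure equilibrium, whatever the number of scenarios, whereas seven firms can have $\lfloor T/2\rfloor$ equilibria. With at most three scenarios, there is at most one equilibrium for any number of firms.

These results relate to three lines of work. The first concerns uniqueness in capacity games. Symmetric firms are treated in [1, 3, 10]. The closest result to ours is due to Murphy and Smeers [8], who show that an asymmetric duopoly has at most one pure equilibrium. Our theorem extends this conclusion to six firms and shows that it cannot be extended further.

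The second line concerns computation for asymmetric oligopolies. Stationary points are studied in [7, 9]. Grimm et al. [2] compute all equilibria and bound their number by $(N+1)(T+1)^N$, for a class of capacity costs that includes constant unit costs. In our setting, their algorithm can stop at the first equilibrium if $N\le6$ or $T\le3$. On the other hand, our examples rule out every bound of the form $f(N)\,T^{o(N)}$.

The third line concerns single-level Cournot games, where demand uncertainty can make expected demand convex and thereby create multiple equilibria [4, 6]. Our examples use the same principle. Here, however, the convexity comes from the nonconcave kinks identified in [2, 8]. The positions of these kinks are chosen by rival firms, whose reactions work against multiplicity. This is why as many as seven firms are needed.

Section 2 states the model and the results. Sections 3 and 4 analyze the lower and the upper level. Section 5 proves uniqueness for up to six firms, Section 6 contains the examples, and Section 7 concludes. The longer technical proofs are in the appendices.

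## 2. Model Description and Main Results

We write $r^+=\max\{r,0\}$ and denote indicator functions by $\mathbf 1[\cdot]$.

Firms $n=1,\dots,N$ simultaneously choose capacities $x_n\ge0$ at unit cost $k_n>0$. In each scenario $t=1,\dots,T$, they then choose outputs $q_{n,t}\in[0,x_n]$ at unit cost $c_n>0$. The inverse demand is $\theta_t-b\sum_m q_{m,t}$, with $b>0$ and $0<\theta_1<\dots<\theta_T$. Each Cournot game has a unique equilibrium [5], with price $P_t(x)$ and outputs $q_{n,t}(x)$. Given weights $w_t>0$, firm $n$ maximizes

$$\pi_n(x)=\sum_{t=1}^T w_t\,(P_t(x)-c_n)\,q_{n,t}(x)-k_nx_n .$$

A vector $x$ is a *Nash equilibrium* if each $x_n$ maximizes $\pi_n(\cdot,x_{-n})$. It is a *local Nash equilibrium* if each $x_n$ is a local maximizer. Only pure strategies are considered. Throughout, we impose Assumption 4.1 of [2].

**Assumption 2.1.** *For all $x\ge 0$, all $t$, and all $n$, we have $P_t(x)>c_n$.*

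An *instance* is a game as above that satisfies this assumption. We make no claim that an instance has an equilibrium.

**Theorem 2.2.** *Fix $N$ and $T$.*

*(a) Every instance with $N$ firms and $T$ scenarios has at most one Nash equilibrium if and only if $N\le6$ or $T\le3$.*

*(b) Every such instance has at most one local Nash equilibrium if and only if $N\le4$ or $T\le 3$.*

The "only if" parts are the case $G=1$, $Q=2$ of the following lower bound.

**Theorem 2.3.** *Let $G\ge1$ and $Q\ge2$ be integers, and let $T\ge(2Q-1)G+1$. If $N\ge6G+1$, some instance with $N$ firms and $T$ scenarios has at least $Q^G$ Nash equilibria. If $N\ge4G+1$, some such instance has at least $Q^G$ local Nash equilibria.*

The idea behind the thresholds is as follows. Rank the firms by the price at which their capacity starts to bind. Passing from one equilibrium to another requires

- a top-ranked firm,
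- a firm that leaves its capacity bound in some scenario, with lower-ranked firms expanding in response, and
- a firm that reaches its bound in another scenario, with lower-ranked firms contracting in response.

This accounts for five firms. Global optimality limits how strongly each firm can respond, and we show that two further firms are then needed.

We use two normalizations. Rescaling quantities gives $b=1$. Adding one constant to all $c_n$ and $\theta_t$ leaves all payoffs unchanged, so the examples may use nonpositive values of these parameters.

## 3. Analysis of the Lower Level

Fix $x\ge 0$. Define the thresholds $y_n=c_n+x_n$, the demand levels $s_t=\theta_t+\sum_mc_m$, and

$$R(p)=p+\sum_{m=1}^N\min\{p,y_m\},\qquad p\in\mathbb R .$$

The Cournot outputs are $q_{n,t}=\min\{P_t,y_n\}-c_n$. Hence $P_t=P(s_t)$, where $P=R^{-1}$. Firm $n$ is *constrained* in scenario $t$ if $P_t\ge y_n$. Since $P(s)\ge s/(N+1)$, Assumption 2.1 holds whenever

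$$s_1>(N+1)\max_nc_n; \tag{1}$$

see also [2, Lemma C.1].

Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the sorted thresholds. We call their indices *ranks* and set

$$\sigma_i=R(y_{(i)})=i\,y_{(i)}+\sum_{l\ge i}y_{(l)},\qquad u(s)=|\{i:\sigma_i>s\}| .$$

Thus $u(s)$ counts the unconstrained firms at demand level $s$. We have

$$P(s)=\max_{1\le i\le N+1}\frac1i\Big(s-\sum_{l\ge i}y_{(l)}\Big), \tag{2}$$

and the maximum is attained at $i=u(s)+1$. So $P$ is convex, with right derivative

$$\alpha(s)=\frac1{u(s)+1}=1-\sum_{i=1}^N\kappa_i\,\mathbf 1[s<\sigma_i],\qquad\kappa_i=\frac1{i(i+1)} . \tag{3}$$

A subscript $t$ on such a function denotes its value at $s_t$.

As long as firm $n$ stays constrained, changing its capacity by $d$ changes the price to $P(s_t-d)$. Its operating profit in scenario $t$ therefore has the left derivative

$$P_t-c_n-x_n\alpha_t\ge0\qquad\text{if }P_t\ge y_n .$$

The right derivative is at least this large if $P_t>y_n$. Once the firm is unconstrained, further capacity has no effect. In particular, operating profits are nondecreasing in the firm's own capacity.

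## 4. Analysis of the Upper Level

By Section 3, every local Nash equilibrium satisfies

$$\sum_{t:\,P_t\ge y_n}w_t(P_t-c_n-x_n\alpha_t)\ge k_n\quad\text{if }x_n>0, \tag{4}$$

$$\sum_{t:\,P_t> y_n}w_t(P_t-c_n-x_n\alpha_t)\le k_n . \tag{5}$$

These are weak forms of the conditions in [2, Theorem 4.2]. By (4) and Assumption 2.1, all firms are constrained in scenario $T$. Thus every sum over $\{t:s_t\ge\sigma_i\}$ is nonempty.

We now compare two local equilibria $x$ and $\bar x$. Bars mark the quantities that belong to $\bar x$. Put

$$\xi_i=y_{(i)}-\bar y_{(i)},\qquad \eta_i=\sigma_i-\bar\sigma_i,\qquad D_i=-\sum_{l\ge i}\xi_l,\qquad\Delta=P-\bar P .$$

Then

$$D_{i+1}=D_i+\xi_i,\qquad D_{N+1}=0,\qquad \eta_i=i\xi_i-D_i=(i+1)\xi_i-D_{i+1}. \tag{6}$$

By (2), we have $\Delta(s)=D_1$ for large $s$, and

$$\Delta(s)\ge D_{\bar u(s)+1}\,\bar\alpha(s)\qquad\text{for all }s. \tag{7}$$

Finally, let

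$$K_i=\sum_{s_t\ge\sigma_i}w_t(\bar\alpha_t-\alpha_t)^+-\sum_{\bar\sigma_i<s_t<\sigma_i}w_t(1-\bar\alpha_t).$$

For the *reversed pair* $(\bar x,x)$, the quantities $\xi,\eta,D,\Delta$ change sign, and we write $K_i'$ for the counterpart of $K_i$.

The firms need not be ranked in the same order at $x$ and $\bar x$. However, for each rank $i$, the pigeonhole principle gives a firm $n$ with

$$y_n\ge y_{(i)}\quad\text{and}\quad\bar y_n\le\bar y_{(i)} . \tag{8}$$

**Lemma 4.1.** *Let $\eta_i>0$, and suppose that $\xi_i>0$ or $\sigma_i\ge s_1$. Then there is an $X\ge0$ with*

$$\sum_{s_t\ge\sigma_i}w_t\big(\Delta_t-\xi_i\min\{\alpha_t,\bar\alpha_t\}\big)+XK_i\ge0 .$$

*Proof.* Choose $n$ as in (8) and let $X=\bar y_{(i)}-c_n\ge\bar x_n$. Either hypothesis gives $x_n\ge X+\xi_i=y_{(i)}-c_n>0$. Adding nonnegative terms in (4), dropping nonnegative terms in (5), and using these bounds on $x_n$ and $\bar x_n$, we obtain

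$$\sum_{s_t\ge\sigma_i}w_t\big(P_t-c_n-(X+\xi_i)\alpha_t\big)\ge k_n\ge\sum_{s_t>\bar\sigma_i}w_t\big(\bar P_t-c_n-X\bar\alpha_t\big).$$

Each bracket on the right is at least $X(1-\bar\alpha_t)$. We use this for $s_t<\sigma_i$. For $s_t\ge\sigma_i$, we use

$$X\bar\alpha_t-(X+\xi_i)\alpha_t\le-\xi_i\min\{\alpha_t,\bar\alpha_t\}+X(\bar\alpha_t-\alpha_t)^+ .$$

The claim follows. ∎

The next result describes how two local equilibria must differ.

**Proposition 4.2.** *Let $x\neq\bar x$ be local Nash equilibria, labeled such that $D_1\ge0$. Then $T\ge4$, and there is a smallest rank $j$ with $\eta_j<0$. With*

$$\rho=\sum_{s_t\ge\bar\sigma_j}w_t\Delta_t\Big/\sum_{s_t\ge\bar\sigma_j}w_t\alpha_t,$$

*the following statements hold.*

*(a) For all $s\ge\bar\sigma_j$, we have $\alpha(s)\le\bar\alpha(s)$ and $\sum_{s_t\ge s}w_t(\Delta_t-\rho\alpha_t)\le0$.*

*(b) $\xi_j\ge\rho>0$.*

*(c) $4\le j\le N-1$ and $D_1,\dots,D_{j+1}>0$.*

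*(d) $\eta_1=0$, $\;0\le\eta_2\le\rho$, and $D_3\le3\rho-\eta_2$.*

*Proof.* Since $D_1=\sum_n(\bar x_n-x_n)\ge0$, some firm has $x_n<\bar x_n$. Suppose that every scenario satisfied $\Delta_t\ge0$ and $\alpha_t\le\bar\alpha_t$. Then each term of (4) at $\bar x$ would be strictly exceeded by the corresponding term of (5) at $x$, which is impossible. Hence some scenario has $\Delta_t<0$ or $\alpha_t>\bar\alpha_t$.

The right derivative of $\Delta$ is $\alpha-\bar\alpha$. If all $\eta_i$ were nonnegative, we would have $\alpha\le\bar\alpha$ and $\Delta\ge D_1\ge0$ everywhere. So $j$ exists. On $[\bar\sigma_j,\infty)$, we still have $u\ge\bar u$, so $\Delta$ is nonincreasing and at least $D_1$ there. The scenario found above thus lies below $\bar\sigma_j$, and

$$s_1<\bar\sigma_j .$$

The function $\Delta/\alpha$ is also nonincreasing and at least $D_1$ on $[\bar\sigma_j,\infty)$. Since $\rho$ is a weighted average of its values, we get $\rho\ge D_1$ and (a). Moreover, $K_j'\le0$, so Lemma 4.1 for the reversed pair gives $\xi_j\ge\rho$.

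By (6), $D_j>j\xi_j\ge j\rho$. Hence there is a smallest rank $i<j$ with $\xi_i>\rho$. It satisfies $D_i\le i\rho$, and thus $\eta_i>0$. Lemma 4.1 and (a) give $K_i>0$. So some scenario $t$ has $s_t\ge\sigma_i$ and $u_t>\bar u_t$. The rank $l=u_t<i$ then satisfies $\bar\sigma_l\le s_t<\sigma_l$.

Let $a\le l$ be the smallest rank with $\eta_a>0$. All earlier $\eta$'s vanish, so $\xi_1=\dots=\xi_{a-1}=D_1<\xi_a$ by (6). On $[\sigma_a,\infty)$, we have $\alpha=\bar\alpha$ and $\Delta=D_1$. Thus $K_a\le0$, and Lemma 4.1 yields

$$\sum_{s_{t'}\ge\sigma_a}w_{t'}(D_1-\xi_a\alpha_{t'})\ge0 . \tag{9}$$

This forces $D_1>0$, which completes (b). It also gives a scenario $t'$ with $s_{t'}\ge\sigma_a$ and $u_{t'}\ge1$. Therefore $2\le a<i<j$ and $s_1<s_t<s_{t'}<s_T$. This proves $j\ge4$ and $T\ge4$.

By (6), $lD_{l+1}=(l+1)D_l+\eta_l$ for every rank $l$, so $D_1,\dots,D_j>0$. Then $D_{j+1}=D_j+\xi_j>0$, which implies $j\le N-1$. This proves (c).

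Finally, we have $\xi_2\le\min\{\rho,2D_1\}$. For $a>2$, this holds because $\xi_2=D_1$. For $a=2$, it follows from (9), using (a) and $\alpha\ge1/2$ on $[\sigma_2,\infty)$. Now (d) follows from $\eta_2=2\xi_2-2D_1\le\xi_2$ and $D_3=3\xi_2-\eta_2$. ∎

Two local equilibria thus require $N\ge5$ and $T\ge4$. This proves the "if" part of Theorem 2.2(b), and that of Theorem 2.2(a) except for $N\in\{5,6\}$.

## 5. Uniqueness for Five and Six Firms

By Theorem 2.3, local conditions cannot settle the remaining cases. We therefore combine two deviations of one firm: reducing its capacity by $z$ at $x$, and raising it by $z$ at $\bar x$. Adding the two best-response inequalities, as in a revealed-preference argument, leads to the next lemma. Its proof is in Appendix A.

**Lemma 5.1.** *Let $N\le6$, and let $x,\bar x$ be Nash equilibria. Let $2\le a<i\le N$ and $\beta,z\ge0$. Assume the following.*

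*(A) $\eta_l\le0$ for all $l<a$, and $0\le\eta_a\le z$.*

*(B) For all $s>\bar\sigma_i$, we have $u(s)\le a+2$ and $\sum_{s_t\ge s}w_t(\Delta_t-\beta\alpha_t)\le0$.*

*(C) At least one of these conditions holds:*

- *(C1) $u(s)\le a+1$ for all $s>\bar\sigma_i$;*
- *(C2) $\eta_{a+1}\le z$;*
- *(C3) $\eta_a\le 5z/6$ and $K_{a+1}\ge0$.*

*Then $\eta_i\le7z$ or $\xi_i\le\beta+2z$.*

*Proof of the "if" part of Theorem 2.2(a).* Suppose that $N\le6$ and that $x\ne\bar x$ are Nash equilibria. We use the notation of Proposition 4.2, so $j\in\{4,5\}$.

Let $3\le i<j$ and $z\ge\eta_2$. Since $\bar\sigma_i\ge\bar\sigma_j>\sigma_j$, we have $u\le j-1$ on $(\bar\sigma_i,\infty)$. Hence (A) and (B) hold with $a=2$ and $\beta=\rho$. Whenever (C) holds as well, Lemma 5.1 and (6) give

$$\xi_i\le\max\Big\{\rho+2z,\ \frac{7z+D_i}{i}\Big\}. \tag{10}$$

**Case $j=5$.** Here $N=6$ and all $D_l$ are nonnegative, so $\Delta\ge0$ by (7). We apply Lemma 5.1 to the reversed pair with $a=5$, $i=6$, $\beta=0$, and $z=-\eta_5=D_6-6\xi_5$. Condition (C1) is automatic. Since $\eta_6=7\xi_6$, both alternatives give $D_6=-\xi_6\le2z$. This means $D_6\ge12\xi_5$, so

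$$D_5\ge11\xi_5\ge11\rho . \tag{11}$$

First suppose that $\xi_3>\rho$. Then $\eta_3>0$, and Lemma 4.1 with Proposition 4.2(a) gives $K_3>0$. So (C3) holds for $a=2$ and $z=6\eta_2/5$. By (10) and Proposition 4.2(d), we obtain in turn

$$\xi_3\le\rho+\tfrac52\eta_2,\qquad D_4\le\tfrac{11}2\rho,\qquad\xi_4\le\tfrac72\rho,\qquad D_5\le9\rho .$$

Now suppose that $\xi_3\le\rho$. Then $D_4\le4\rho$, and (C2) holds for $z=\max\{\eta_2,\eta_3\}<3\rho$. By (10), $\xi_4<7\rho$, so $D_5<11\rho$. Both possibilities contradict (11).

**Case $j=4$.** Condition (C1) holds for $a=2$ and $i=3$. With $z=\eta_2$, inequality (10) gives $\xi_3\le\rho+2\eta_2$, and hence $D_4\le4\rho+\eta_2\le5\rho$. Since $\rho\le\xi_4<D_4/4$, we obtain

$$0<-\eta_4\le\rho,\qquad5\rho<D_5<\tfrac{25}4\rho . \tag{12}$$

We apply Lemma 5.1 to the reversed pair with

$$a=4,\qquad z=\tfrac54\rho,\qquad\beta=(-D_6)^+ .$$

Condition (A) follows from (12) and the choice of $j$. Condition (B) follows from $N\le6$ and (7), because $D_l\ge-\beta$ for all $l$. If $\xi_5\ge\rho$, then $-\eta_5=D_5-5\xi_5<z$, so (C2) holds.

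If $\xi_5<\rho$, then $\eta_5<0$, and we verify (C3). By (12), only $K_5'\ge0$ needs proof. This is clear if $\bar\sigma_5<s_1$, since the negative sum in $K_5'$ is then empty. Otherwise, Lemma 4.1 applies to the reversed pair at rank 5. Its first sum is

$$\sum_{s_t\ge\bar\sigma_5}w_t\big(\xi_5\min\{\alpha_t,\bar\alpha_t\}-\Delta_t\big)<\sum_{s_t\ge\bar\sigma_5}w_t\big(\rho\min\{\alpha_t,\bar\alpha_t\}-\Delta_t\big)\le0 .$$

To see the last inequality, note that the terms with $s_t\ge\bar\sigma_4$ add up to zero by the definition of $\rho$. The other terms have $\bar u_t=4$, so $\Delta_t\ge D_5\bar\alpha_t>\rho\bar\alpha_t$ by (7). Hence $K_5'>0$.

For $i=5$, the lemma gives $D_5-5\xi_5\le7z$ or $-\xi_5\le\beta+2z$. The first alternative implies the second. Therefore

$$D_6^+=D_6+\beta=D_5+\xi_5+\beta>5\rho-2z=2z .$$

It follows that $N=6$, $\beta=0$, $-\xi_6=D_6>2z$, and $-\eta_6=7D_6>7z$. This contradicts the lemma for $i=6$. ∎

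## 6. Examples with Multiple Equilibria

To verify global optimality in the examples, we measure the effect of the kinks by

$$B_t(d)=P(s_t-d)-P_t+\alpha_td=\sum_i\kappa_i\big(|d|-|s_t-\sigma_i|\big)^+ . \tag{13}$$

Here $s_t$ differs from all $\sigma_i$, and the sum runs over the ranks for which $\sigma_i$ lies on the same side of $s_t$ as $s_t-d$. The following criterion is proved in Appendix B.

**Lemma 6.1.** *Let $x>0$ satisfy $s_t\ne\sigma_i$ for all $t$ and $i$. Fix a firm $n$, let $C_n=\{t:P_t>y_n\}$, and suppose that*

$$\sum_{t\in C_n}w_t(P_t-c_n-x_n\alpha_t)=k_n . \tag{14}$$

*Then $x_n$ is a local maximizer of $\pi_n(\cdot,x_{-n})$. It is a global maximizer if there is an $h\in C_n$ such that, with $V=w_h\alpha_h$:*

*(i) $2V\ge\sum_{t\in C_n}w_t\alpha_t$, $\;P_h>y_n+4x_n$, and $|s_h-\sigma_i|>2x_n$ for all $i$;*

*(ii) $x_n\sum_{t\in C_n}w_tB_t(d)\le Vd^2$ for all $|d|\le2x_n$.*

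### 6.1. Seven Firms and Four Scenarios

Let $H=10^{11}$. Table 1 specifies the production costs and two capacity vectors $\bar x=\bar y-c$ and $x=y-c$. Table 2 specifies the scenarios, with $\theta_t=s_t-\sum_nc_n$, and lists the resulting prices.

*Table 1. Firms*

| $n$ | $c_n$ | $\bar y_n$ | $y_n-\bar y_n$ |
|---|---:|---:|---:|
| 1 | −20,000 | $2H$ | 1,000 |
| 2 | −41,420 | 120,000 | 1,990 |
| 3, 4 | −3,894,477,550 | 40,000 | 5,885 |
| 5 | −12,500 | 0 | 2,000 |
| 6, 7 | −435,011,237.6 | −40,000 | −8,880 |

*Table 2. Scenarios*

| $t$ | $w_t$ | $s_t$ | $\bar P_t$ | $P_t$ | $\bar u_t$ | $u_t$ |
|---|---:|---:|---:|---:|---:|---:|
| 1 | 780 | −82,880 | −480 | 2,576 | 5 | 4 |
| 2 | 6 | 360,990 | 120,495 | 121,660 | 1 | 2 |
| 3 | 1,980,974.46 | $2H$ + 120,000 | $H$ | $H$ + 1,000 | 1 | 1 |
| 4 | 9,512.77 | $22H$ + 120,000 | $20H$ | $20H$ + 1,000 | 0 | 0 |

Condition (1) holds because $-82{,}880>8\cdot(-12{,}500)$. Adding $4\cdot10^9$ to all costs and intercepts makes them positive. We define $k_n>0$ by (14) at $\bar x$.

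*First-order conditions.* We check that the left side of (14) is the same at $x$ and $\bar x$. For firm 1 this is immediate. For $n\ge2$, scenarios 3 and 4 together change it by $1{,}990{,}487{,}230-10^6(y_n-\bar y_n)$. Table 3 lists all changes. Each row sums to zero, since $\bar x_3=3{,}894{,}517{,}550$ and $25\bar x_6=10{,}874{,}280{,}940$.

*Table 3. Changes in the left side of (14)*

| $n$ | Scenarios 3, 4 | Scenario 2 | Scenario 1 |
|---|---:|---:|---:|
| 2 | 487,230 | −487,230 | 0 |
| 3, 4 | −3,894,512,770 | $\bar x_3$ − 4,780 | 0 |
| 5 | −9,512,770 | 15,490 | 9,497,280 |
| 6, 7 | 10,870,487,230 | $\bar x_6$ + 24,750 | 3,768,960 − $26\bar x_6$ |

*Global optimality.* The following argument applies to both capacity vectors. For firm 1, Lemma 6.1 holds with $h=4$, and $B_4$ vanishes on the relevant range. For $n\ge2$, take $h=3$, so that $V>990{,}000$. We have $x_n<3.9\cdot10^9$, and $x_n<4.35\cdot10^8$ for $n\ge5$. Thus (i) holds, and $B_3$ and $B_4$ vanish for $|d|\le2x_n$. Only firms $n\ge5$ can have $1\in C_n$.

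Direct computation gives

$$|s_2-\sigma_2|=990,\qquad|s_1-\sigma_5|=2{,}880 .$$

These two kinks are reached by deviations of opposite signs. Every other distance from $s_1$ or $s_2$ to some $\sigma_i$ exceeds $2\cdot10^5$. We use the elementary bound

$$(|d|-\delta)^+\le d^2/(4\delta)\qquad(\delta>0). \tag{15}$$

For $|d|\le2\cdot10^5$, condition (ii) then follows from

$$x_nw_2\kappa_2=x_n<4\cdot990\,V\quad(n\ge2),\qquad x_nw_1\kappa_5=26x_n<4\cdot2{,}880\,V\quad(n\ge5).$$

For $2\cdot10^5\le|d|\le2x_n$, the kink $\sigma_1$ is out of reach, so $B_1(d),B_2(d)\le|d|/2$. The left side of (ii) is then at most $1.75\cdot10^{11}|d|\le Vd^2$.

Hence both $\bar x$ and $x$ are Nash equilibria.

### 6.2. Many Equilibria

In the example, firms 2 and 5 each change their status in one scenario, and the two firms ranked below each of them respond. To prove Theorem 2.3, we replace each of these two scenarios by $Q-1$ nearby ones. The six firms then have $Q$ consistent states. Placing $G$ such groups at widely separated price levels allows their states to be chosen independently. The details are in Appendix B.

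## 7. Conclusion

With linear demand, constant unit costs, and no inactive firms, the duopoly result of Murphy and Smeers extends to exactly six firms. For five and six firms, the proof must use global deviations, because local equilibria can already be numerous. For larger markets, the worst-case number of equilibria is polynomial in $T$ for fixed $N$, with an exponent between $\lfloor(N-1)/6\rfloor$ and $N$.

The exact exponent remains open. Our uniqueness theorem does not cover the increasing or coupled capacity costs allowed in [2]. Finally, the examples use parameters of very different sizes, and it would be useful to know which bounds on cost heterogeneity restore uniqueness for all $N$.

## Appendix A. Auxiliary Results for Section 5

*Proof of Lemma 5.1.* The hypotheses persist when $z$ increases, so by a limit argument we may assume $z>0$. Suppose that $\eta_i>7z$ and $\xi_i>\beta+2z$. Choose $n$ as in (8). Then $x_n-\bar x_n\ge\xi_i>\beta+2z$.

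**Step 1: $y_n\le y_{(a+1)}$.** Otherwise $y_n\ge y_{(a)}$. Every scenario with $P_t\ge y_n$ then has $u_t<a$, and so $\bar\alpha_t\le\alpha_t$ by (A). It also has $s_t\ge\sigma_i>\bar\sigma_i$, and so $\bar P_t>\bar y_n$. Subtracting (5) at $\bar x$ from (4) at $x$ gives

$$0\le\sum_{P_t\ge y_n}w_t\big(\Delta_t-(x_n-\bar x_n)\alpha_t\big),$$

which contradicts (B).

**Step 2: the two deviations.** Let $\mathrm{Loss}_t$ be the operating profit that firm $n$ loses in scenario $t$ when it deviates from $x$ to capacity $x_n-z$. Let $\mathrm{Gain}_t\ge0$ be its gain when it deviates from $\bar x$ to capacity $\bar x_n+z$. As both points are equilibria,

$$\sum_tw_t\,\mathrm{Loss}_t\ge k_nz\ge\sum_tw_t\,\mathrm{Gain}_t . \tag{16}$$

The first deviation lowers the firm's output by

$$\lambda_t=\min\{z,(P_t-y_n+z)^+\}.$$

This is nondecreasing in $t$, and $\lambda_T=z$. If $\lambda_t=0$, then $\mathrm{Loss}_t=0$.

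Consider a scenario with $\lambda_t>0$. For $r\in(z-\lambda_t,z)$, let $v_t(r)$ be the number of unconstrained rivals when the firm has capacity $x_n-r$. The first deviation raises the price by

$$A_t=\int_{z-\lambda_t}^z\frac{dr}{v_t(r)+1}\ge\lambda_t\alpha_t ,$$

and $\mathrm{Loss}_t=\lambda_t(P_t-c_n)-(x_n-z)A_t$.

The slope of $R$ is at most 7, and $P_t\ge y_{(i)}-(z-\lambda_t)$. Hence

$$s_t\ge\sigma_i-7(z-\lambda_t)>\bar\sigma_i+7\lambda_t . \tag{17}$$

To the right of $\bar\sigma_i$, the slope of $\bar P$ is at least $1/6$. So (17) gives $\bar P(s_t-\lambda_t)>\bar y_n+\lambda_t$, and the firm remains constrained when it deviates from $\bar x$ to $\bar x_n+\lambda_t$. Since operating profits are nondecreasing in capacity,

$$\mathrm{Gain}_t\ge\lambda_t(\bar P_t-c_n)-(\bar x_n+z)\bar A_t,\qquad\bar A_t=\int_{z-\lambda_t}^z\bar\alpha(s_t+r-z)\,dr .$$

Combining these estimates yields

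$$\begin{aligned}\mathrm{Loss}_t-\mathrm{Gain}_t&\le\lambda_t\Delta_t-(x_n-\bar x_n-2z)A_t+(\bar x_n+z)(\bar A_t-A_t)\\&<\lambda_t(\Delta_t-\beta\alpha_t)+(\bar x_n+z)(\bar A_t-A_t).\end{aligned}$$

Summation by parts, (17), and (B) show that $\sum_tw_t\lambda_t(\Delta_t-\beta\alpha_t)\le0$. To contradict (16), it remains to prove

$$\sum_{t:\,\lambda_t>0}w_t(\bar A_t-A_t)\le0 . \tag{18}$$

**Step 3: comparing the slopes.** Put $a^*=a$ if (C1) holds, and $a^*=a+1$ otherwise. Then $u\le a^*+1$ on $(\bar\sigma_i,\infty)$. Since $\sigma_i>\bar\sigma_i$, this implies $i\le a^*+1$.

We have $v_t(r)\le a^*$. Indeed, if firm $n$ is unconstrained in scenario $t$ at $x$, then $v_t(r)\le u_t-1$. Otherwise, $v_t(r)\le u_t\le i-1$.

If $v_t(r)\ge l$, the price after the reduction by $r$ is below $y_{(l)}$. As $l\le a+1$, Step 1 gives $y_n\le y_{(l)}$, so the reduction lowers $R(y_{(l)})$ by exactly $r$. Hence $s_t+r<\sigma_l$. Using (3), we conclude that

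$$\bar A_t-A_t\le\sum_{l\le a^*}\kappa_l\,g_{l,t},\qquad g_{l,t}=\int_{z-\lambda_t}^z\big(\mathbf 1[s_t+r<\sigma_l]-\mathbf 1[s_t+r<\bar\sigma_l+z]\big)\,dr .$$

If $\eta_l\le z$, then $g_{l,t}\le0$. This proves (18) under (C1) or (C2).

Under (C3), only the terms with $l=a+1$ can be positive, and only if $\bar\sigma_{a+1}<s_t<\sigma_{a+1}$. In such a scenario, $s_t<\sigma_1\le\bar\sigma_1$, so $\bar\alpha_t\le1/2$. Thus

$$\kappa_{a+1}\,g_{a+1,t}\le\frac z{12}\le\frac z6(1-\bar\alpha_t).$$

Next, consider a scenario with $s_t\ge\sigma_{a+1}$ and $\bar\alpha_t>\alpha_t$. By (A), it has $u_t=a$ and $\bar u_t=a-1$. So $\bar\sigma_a\le s_t<\sigma_a$ and $\bar\alpha_t-\alpha_t=\kappa_a$. By Step 1, $\lambda_t=z$. Therefore $g_{a,t}=\eta_a-z\le-z/6$, and

$$\kappa_a\,g_{a,t}\le-\frac z6(\bar\alpha_t-\alpha_t).$$

The left side of (18) is thus at most $-zK_{a+1}/6\le0$. ∎

## Appendix B. Auxiliary Results for Section 6

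*Proof of Lemma 6.1.* Near $x_n$, the payoff is a strictly concave quadratic function, and its derivative vanishes by (14). This proves local optimality.

For $t\notin C_n$, the operating profit is already maximal and stays constant when capacity increases. For $t\in C_n$, let $m_t(d)$ be the marginal operating profit at capacity $x_n+d$. Almost everywhere, it equals

$$P(s_t-d)-c_n-(x_n+d)\,\alpha(s_t-d)$$

while the firm is constrained, which includes all feasible $d<0$. Afterward it is zero. In either case,

$$\operatorname{sign}(d)\,\big(m_t(d)-m_t(0)\big)\le x_n\,|\alpha(s_t-d)-\alpha_t| .$$

For $-x_n\le d\le2x_n$, condition (i) gives $m_h(d)-m_h(0)=-2\alpha_hd$. By integration and (ii), we obtain on this range

$$\pi_n(x_n+d,x_{-n})-\pi_n(x)\le-Vd^2+x_n\sum_{t\in C_n}w_tB_t(d)\le0 .$$

For $d>2x_n$, no price has risen, and the price in scenario $h$ has fallen by at least $2x_n\alpha_h$. Marginal operating profit never exceeds the price minus $c_n$. By (14) and (i), the derivative of the payoff is therefore at most $x_n(\sum_{t\in C_n}w_t\alpha_t-2V)\le0$. ∎

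*Proof of Theorem 2.3.* Let $L=2$ for Nash equilibria and $L=1$ for local ones, and put $\ell=2L+2$. We first take $N=G\ell+1$ and $T=(2Q-1)G+1$.

**Step 1: the instance.** Group 0 consists of firm $n_0=1$. For $g=1,\dots,G$, group $g$ consists of $\ell$ consecutive firms starting at $n_g=2+(g-1)\ell$. It is split into two consecutive *stages*. Each stage consists of one *pivot* followed by $L$ *responders*.

Let $\omega_g=(\ell+1)/(n_g-1)$. For a digit vector $e\in\{0,\dots,Q-1\}^G$, define

$$\rho_0=0,\qquad(\ell+1)\rho_g=\rho_{g-1}+5\omega_gM_ge_g .$$

The constants $M_g>0$ are chosen recursively such that

$$(1+1/\omega_g)\,\rho_{g-1}\le M_g/20\qquad\text{for all }e. \tag{19}$$

Let $\varepsilon>0$ be small. All estimates below refer to $\varepsilon\to0$ with $G$, $Q$, and the $M_g$ fixed. The two stages of group $g$ have the following parameters.

| Stage | $\mu$ | $J$ | $\gamma$ |
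|---|---|---|---|
| first | $5M_g$ | $19M_g/L$ | $\varepsilon^{4g+1}$ |
| second | $-14M_g$ | $(19+5\omega_g)M_g/L$ | $\varepsilon^{4g+2}$ |

The responders of a stage have $c_n=-\gamma$. All other firms have $c_n=0$. For $g=0,\dots,G$ and each firm $n$ in group $g$, set

$$v_g=\varepsilon^{-4G-3-g},\qquad y_n^0=(N+1-n)\,\varepsilon^{4g+3}.$$

For small $\varepsilon$, the reference thresholds $y_n^0$ strictly decrease in $n$. Let $x^0$, $R^0$, and $\sigma^0$ be the associated quantities. There are two kinds of scenarios.

- Each group $g\ge0$ has a *main* scenario with demand level $R^0(\varepsilon^{4g})$ and weight $n_gv_g$.
- Each stage of group $g\ge1$, with pivot $\nu$, has *auxiliary* scenarios $r=1,\dots,Q-1$. Their demand levels are $\sigma^0_\nu+(r-\frac12)\mu/v_g$, and each has weight $J/(\kappa_\nu\gamma)$.

These $T$ demand levels are distinct and positive, so (1) holds. We define $k_n>0$ by (14) at $x^0$.

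**Step 2: one candidate for each digit vector.** Fix $e$. We prescribe that the same firms are constrained as at $x^0$, with one exception: each pivot in group $g$ changes its status in its auxiliary scenarios $r\le e_g$. With these sets held fixed, (14) is a linear system.

Write $y_n=y_n^0+\zeta_n/v_g$ for $n$ in group $g$, and subtract the equations at $x^0$. For a firm $n$ in group $g$, the main scenario of a group $g'\le g$ contributes

$$-v_{g'}\Big(y_n-y_n^0+\sum_{m\ge n_{g'}}(y_m-y_m^0)\Big).$$

Auxiliary weights are $O(\varepsilon v_0)$, so changes in prices and capacities contribute $O(\varepsilon)(1+\|\zeta\|)$ in these scenarios. A pivot's terms in its own auxiliary scenarios obey the same bound, because its reference margin and capacity are $O(\varepsilon\gamma)$.

Finally, each change in a pivot's status changes $\alpha_t$ by $-\operatorname{sign}(\mu)\kappa_\nu$. This contributes $\operatorname{sign}(\mu)Jx_n^0/\gamma$ for each firm $n>\nu$. The ratio $x_n^0/\gamma$ is $1+O(\varepsilon)$ for the responders of that stage and $O(\varepsilon)$ for all later firms.

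The system therefore reads

$$\zeta_n+\sum_{m\text{ in groups }0,\dots,g}\zeta_m=f_n+O(\varepsilon)(1+\|\zeta\|),$$

where $f_n=\operatorname{sign}(\mu)Je_g$ for responders and $f_n=0$ otherwise. The limiting matrix is block triangular. Each diagonal block is the identity plus the all-ones matrix, so it is invertible. For small $\varepsilon$, the system thus has a unique solution. Substitution in the limiting system shows that

$$\zeta_n=\rho_g+f_n+O(\varepsilon).$$

The resulting capacities are positive, and the order of the thresholds is preserved.

**Step 3: consistency.** For a pivot $\nu$ in group $g$, the formula for $\sigma_\nu$ gives

$$\begin{aligned}v_g(\sigma_\nu-\sigma_\nu^0)&=(n_g+\ell)\rho_g+\sum_{m>\nu\text{ in group }g}f_m+O(\varepsilon)\\&=\mu e_g+(1+1/\omega_g)\rho_{g-1}+O(\varepsilon).\end{aligned}$$

Here we used $n_g+\ell=(1+1/\omega_g)(\ell+1)$. By (19), this value is within $M_g/10$ of $\mu e_g$ for small $\varepsilon$. So $\sigma_\nu$ has passed exactly the auxiliary levels $r\le e_g$.

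Every other relative position of an $s_t$ and a $\sigma_i$ is unchanged. Hence the prescribed sets are the true ones, and no $s_t$ equals a $\sigma_i$. Different digit vectors give different sets of constrained firms. Lemma 6.1 now yields $Q^G$ distinct local Nash equilibria.

**Step 4: global optimality for $L=2$.** For a firm $n$ in group $g$, let $h$ be the main scenario of that group. Then $V=v_g$ and $\sum_{t\in C_n}w_t\alpha_t=(1+O(\varepsilon))v_g$. We have $x_n=O(\varepsilon^{4g+1})$. In contrast, $P_h-y_n$ and all distances from main scenarios in $C_n$ to the $\sigma_i$ are at least of order $\varepsilon^{4g}$. So (i) holds, and the main scenarios contribute nothing to (ii).

An auxiliary scenario $t\in C_n$ belongs to the firm's own stage or to an earlier one. Its distance to every $\sigma_i$ is at least of order $1/v_g$. Unless $n$ is a responder of that stage, we have $x_nw_t=O(\varepsilon)$. By (15), the scenario then contributes $O(\varepsilon)v_gd^2$ to (ii).

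It remains to treat a responder and the scenarios of its own stage. Kinks other than $\sigma_\nu$ are at distances at least of order $\varepsilon^{4g+3}$, so they again contribute $O(\varepsilon)v_gd^2$.

Put $\mu'=|\mu|-M_g/5$. By Step 3, the $r$-th nearest level of the stage on either side of $\sigma_\nu$ is at distance at least $(r-\frac12)\mu'/v_g$. Since $x_nw_t\kappa_\nu=J+O(\varepsilon)$, the kink $\sigma_\nu$ contributes at most

$$(J+O(\varepsilon))\sum_{r\ge1}\Big(|d|-\frac{(r-\frac12)\mu'}{v_g}\Big)^+\le\Big(\frac J{2\mu'}+O(\varepsilon)\Big)v_gd^2 .$$

As $\omega_g\le7$, the ratio $J/(2\mu')$ is $95/96$ for a first stage and at most $45/46$ for a second stage. Hence (ii) holds for small $\varepsilon$, and all $Q^G$ candidates are Nash equilibria.

**Step 5: larger $T$ and $N$.** First add scenarios whose demand levels are positive but so small that all firms are unconstrained in them at all $Q^G$ points. Every firm already earns its maximal operating profit there, so all best responses, global or local, are preserved.

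Then add firms with $c_n=0$ and $k_n>\sum_tw_t\theta_t$. Zero capacity is strictly dominant for them, and at zero capacity they do not affect the other firms. Condition (1) still holds. ∎
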